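\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\la}{\text{and}}
\newcommand{\lo}{\text{or}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ve}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Local Limit Theorems for the Relative Edge Density of the Underlying Graphs
of Proportional-Edge Proximity Catch Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The relative edge densities of the AND- and OR-underlying graphs of a proportional-edge
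proximity catch digraph serve as test statistics for spatial segregation and association.
Each is known to be asymptotically normal for uniform data in a triangle.
We determine the asymptotic probability of every single value of the two edge counts, jointly,
with an expansion to any order in $n^{-1/2}$.
The result holds in every dimension $d\ge2$, for every expansion parameter $r\in(1,\infty)$,
and for every bounded positive density, with no smoothness assumption.
It upgrades convergence in law to a discrete normal approximation in total variation,
at the rate $n^{-1/2}$, which cannot be improved in general.
We give the null parameters in all dimensions and find the exact range of association
alternatives for which the result persists.
For several Delaunay cells, we prove a local and total variation bound whose constant depends
neither on the number of the cells nor on their sizes.
In particular, the planar tests have the correct asymptotic level with any $o(n^2)$
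reference points, fixed or random.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Two classes of points are segregated when they tend to avoid each other, and associated when
one tends to occur near the other.
Proximity catch digraphs (PCDs) turn these patterns into graph statistics.
The $m$ points of one class determine a Delaunay tessellation, the $n$ points of the other
class are the vertices, and a vertex sends arcs to a region which grows with its distance from
the corners of its cell.

This approach goes back to the class cover catch digraphs of Priebe et al.\ (2001).
Ceyhan et al.\ (2006) found the normal limit of the relative arc density of the
proportional-edge family.
Our starting point is the main theorem of Ceyhan (2009, Theorem 3.2).
It states that, for uniform data in a triangle, the relative edge densities of the AND- and
OR-underlying graphs are each asymptotically normal, and it gives their means and variances.
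That report also treats a fixed finite set of triangles, and notes that asymptotic normality
extends to higher dimensions, without computing the parameters there.
The subsequent account (Ceyhan (2010, 2016)) records the rate $n^{-1/2}$ for the distribution
function, which comes from Callaert and Janssen (1978).

The edge counts are integer-valued $U$-statistics with standard deviation of order $n^{3/2}$.
So a typical value should have probability of order $n^{-3/2}$, and a typical pair of values
probability of order $n^{-3}$.
These are smaller than the Berry--Esseen error, and they are not resolved by the remainder $o(n^{-1})$ in the
Edgeworth expansions of Callaert et al.\ (1980) and Bickel et al.\ (1986).
Penrose and Peres (2011) prove local limit theorems for edge counts of geometric graphs with
bounded or vanishing mean degree, whereas the mean degree here is of order $n$.
The total variation bounds of Fang (2014) and Barbour and Xia (2019) require an estimate of the
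smoothness of the distribution as an input.
In dense graphs such smoothness can fail: Kwan et al.\ (2023) show that the edge count of a
random induced subgraph may obey a central limit theorem and no local one.
The same can happen for PCDs (Remark \ref{rem:fail}).

In this article we prove a joint local limit theorem for the two edge counts, with an expansion
to all orders, in every dimension $d\ge 2$ and for general densities (Theorem \ref{thm:main}).
We also prove a local limit theorem that is uniform over all tessellations
(Theorem \ref{thm:multi}).
To our knowledge, no local limit theorem was available for these statistics, even for uniform
data in one triangle.
The main step is to show that the characteristic function of the counts is at most
$Ce^{-cn|t|}$ on a whole period.
For this we find about $n|t|$ conditionally independent Mann--Whitney statistics inside the
graph, each built on about $1/|t|$ points.
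The standard tools used along the way are credited where they appear.

Section \ref{sec:underlying} defines the graphs and computes their degree functions.
Section \ref{sec:local} contains the local limit theorem and its form under the null and
alternative patterns.
Section \ref{sec:multi} treats several simplices, and Section \ref{sec:disc} is a discussion.
The longer proofs are in the Appendix.

\section{Edge Counts of the Underlying Graphs}
\label{sec:underlying}

\subsection{Preliminaries}
Let $T$ be a simplex in $\R^d$, $d\ge2$, with vertices $\mathsf y_1,\dots,\mathsf y_{d+1}$.
As in Manukyan and Ceyhan (2017), we describe a point by its barycentric coordinates
$x=(x_1,\dots,x_{d+1})$, so that the shape of $T$ plays no role.
Put $\bar x_i=1-x_i$.
The vertex regions are $R_i=\{x\in T: x_i>x_j \text{ for all } j\ne i\}$.
Our data always have a density, so ties can be ignored.
Notice that $\bar x_i<1/2$ implies $x\in R_i$.
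For $r\in[1,\infty)$ the proportional-edge proximity region is
$$N^r_{PE}(x)=\{y\in T:\ \bar y_i\le r\,\bar x_i\}\qquad\text{for } x\in R_i .$$
For $d=2$ this is the region used by Ceyhan (2009).
There is an arc from $x$ to $y$ iff $y\in N^r_{PE}(x)$.
Let $h_\la(x,y)$ be the indicator that both arcs between $x$ and $y$ are present, and
$h_\lo(x,y)$ the indicator that at least one is.

Throughout, $h$ is $h_\la$, $h_\lo$, or the vector $(h_\la,h_\lo)$, and $p\in\{1,2\}$ is its
number of components.
Let $Y,X_1,X_2,\dots$ be iid with law $F$ and density $f$ on $T$; we write $Y_j$ for the
coordinates of $Y$.
The edge count and the relative edge density are
$$S_n=\sum_{i<j\le n}h(X_i,X_j)\in\Z^p,\qquad \rho_n=S_n\Big/\binom n2 .$$
Define
$$g(x)=\E\,h(x,Y),\quad \mu=\E\, g(Y),\quad \Sigma=\Cov[g(Y)],\quad g_0=g-\mu,$$
and $\psi(x,y)=h(x,y)-g(x)-g(y)+\mu$.
With $\sigma_n=(n-1)\sqrt n$, put $Z_n=(S_n-\E S_n)/\sigma_n$, so that
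$\sqrt n(\rho_n-\mu)=2Z_n$.
The $\mathcal N(0,\Sigma)$ density is denoted $\varphi_\Sigma$.
Positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line.
They depend only on $d,r,F$ and on the orders ($k$, $L$, $M$) of the expansions and bounds in question.

\subsection{The Degree Functions}
Let
$$G(u)=P(\bar Y_1\le u),\quad H_j(s)=P(Y\in R_j,\ \bar Y_j<s),\quad
K_j(u,s)=P(Y\in R_j,\ \bar Y_1>u,\ \bar Y_j<s).$$
Two points of the same vertex region are always joined by an arc.
Moreover, $h_\la+h_\lo$ is the number of arcs between two points.
Hence, for $x\in R_1$,
\begin{equation}
\label{eq:deg}
g_\lo(x)=1-\sum_{j\ge2}K_j(r\bar x_1,\bar x_j/r),\qquad
g_\la(x)+g_\lo(x)=G(r\bar x_1)+1-\sum_{j\ge1}H_j(\bar x_j/r).
\end{equation}
The increments of $G,H_j,K_j$ are bounded by sums of increments of the distribution functions
of the $\bar Y_i$, which are absolutely continuous.
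So $g$ is continuous on $R_1$, and absolutely continuous on every segment in $R_1$.
If $s=\bar x_1<1/(2r)$, then $N^r_{PE}(x)\subset R_1$, and
\begin{equation}
\label{eq:corner}
g_\la(x)=\Theta(s):=G(rs)-G(s/r),\qquad g_\lo(x)=1-\sum_{j\ge2}H_j(\bar x_j/r).
\end{equation}

\section{Point Probabilities under Null and Alternative Patterns}
\label{sec:local}

\subsection{The Local Limit Theorem}
We work under the following condition.

\medskip
\noindent\textbf{Condition (C):}
For some $\delta>0$, the density $f$ is positive a.e.\ on $\{x\in T:\min_i\bar x_i<\delta\}$,
and one of the following holds:
\begin{itemize}
\item[(a)] $h=h_\la$ and $r>1$;
\item[(b)] $h=h_\lo$, $r\ge1$, and $\delta>1/(r+1)$;
\item[(c)] $h=(h_\la,h_\lo)$, $r>1$, $\delta>1/(r+1)$, and $f$ is bounded.
\end{itemize}
A density that is positive a.e.\ on $T$, such as the uniform one, allows $\delta=1$.

The geometry enters through two lemmas, which use the same pair of points.
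In cases (b) and (c), fix $b$ with $1/(r+1)<b<\min\{\delta,\,1/r,\,d/(d+1)\}$ and let
$$x^0=(rb,\,1-rb,\,0,\dots,0),\qquad y^0=(b/d,\,1-b,\,b/d,\dots,b/d).$$
Then $x^0\in R_1$, $y^0\in R_2$, and $0<\bar x^0_1<\bar y^0_2=b<\delta$.
Since $1-b-r(1-rb)=(r-1)((r+1)b-1)\ge0$ and $d\ge 2$, we have
\begin{equation}
\label{eq:pair}
\bar y^0_1>r\,\bar x^0_1,\qquad \bar x^0_2=r\,\bar y^0_2 .
\end{equation}

\begin{lemma}
\label{lem:nondeg}
\textbf{Nondegeneracy:}
Under (C) there is a convex set $\Omega\subset R_1$ with nonempty interior, on which $f>0$ a.e.,
such that $u\cdot g$ is nonconstant on $\Omega$ for every $u\in\R^p\setminus\{0\}$.
In particular, $\Sigma$ is positive definite.
\end{lemma}

\pf
Take $\Omega=\{x\in R_1:\bar x_1<\delta\}$.
If $r>1$, then $\Theta(0)=0$ and $\Theta(s)>0$ for small $s>0$, so $g_\la$ is nonconstant.

For $g_\lo$, observe that $K_j(r\bar x^0_1,\bar x^0_j/r)\le K_j(0,1/r)$ for all $j\ge2$.
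The inequality is strict for $j=2$, because the points $y$ near $y^0$ with $b<\bar y_2<1/r$
have positive probability and are counted only on the right.
By \eqref{eq:deg}, $g_\lo(x^0)>g_\lo(\mathsf y_1)$.

In case (c) it remains to exclude an identity $g_\lo-g_\lo(\mathsf y_1)=\alpha\,g_\la$ on $\Omega$ with
$\alpha\ne0$.
By \eqref{eq:corner}, it would give
$$\sum_{j\ge2}\bigl[H_j(1/r)-H_j((1-x_j)/r)\bigr]=\alpha\,\Theta(x_2+\dots+x_{d+1})$$
for all small $x_2,\dots,x_{d+1}\ge0$.
Taking one nonzero coordinate shows that the $j$th bracket is $\alpha\Theta(x_j)$.
Taking $x_2=x_3=s/2$ and the others zero then gives $\Theta(s)=2\Theta(s/2)$.
As $f$ is bounded, $\Theta(s)\le Cs^d$.
Thus $\Theta(s)=2^l\Theta(2^{-l}s)\to0$ as $l\to\infty$, which contradicts $\Theta(s)>0$.
The last assertion follows from the continuity of $g$.
$\blacksquare$

\begin{lemma}
\label{lem:thr}
\textbf{Threshold Structure:}
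Assume (C), and let $\mathbf e$ be a standard basis vector of $\R^p$.
There are disjoint sets $A,B\subset T$, affine functions $\xi,\eta$, and $h_0\in\Z^p$ such that
$h$ is constant on $A\times A$ and on $B\times B$, and
$$h(x,y)=h_0+\mathbf e\,\I(\xi(x)\le\eta(y))\qquad\text{for } x\in A,\ y\in B.$$
The measures $P(Y\in A,\,\xi(Y)\in\cdot)$ and $P(Y\in B,\,\eta(Y)\in\cdot)$ have densities
$f_A$ and $f_B$ which are positive a.e.\ on a common interval.
\end{lemma}

\pf
For the AND component, choose $0<s<s'<rs$ with $rs'<\min(\delta,1/2)$, and let
$$A=\{rs<\bar x_1<rs'\},\quad B=\{s<\bar y_1<s'\},\quad \xi(x)=\bar x_1,\quad \eta(y)=r\bar y_1 .$$
Within $A$, and within $B$, all arcs are present.
For $x\in A$ and $y\in B$, the arc from $x$ to $y$ is present, and the reverse arc is present iff
$\xi(x)\le\eta(y)$.

For the OR component, let $A$ and $B$ be small balls about $x^0$ and $y^0$, intersected with $T$,
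and let $\xi(x)=\bar x_2$ and $\eta(y)=r\bar y_2$.
Within each set $h_\lo=1$, and also $h_\la=1$ if $r>1$.
By \eqref{eq:pair} there is no arc from $x\in A$ to $y\in B$.
The reverse arc is present iff $\xi(x)\le\eta(y)$.

By Fubini's theorem, $f_A$ and $f_B$ are positive a.e.\ on $(rs,rs')$ in the first case, and on a
neighborhood of $rb$ in the second.
$\blacksquare$

\begin{theorem}
\label{thm:main}
\textbf{Local Expansion to All Orders:}
Assume (C).
There are polynomials $q_1,q_2,\dots$ on $\R^p$, not depending on $n$, with the following property.
For all integers $k\ge1$ and $M\ge0$, all $n\ge2$, and all $a\in\Z^p$,
$$\left|\sigma_n^p\,P(S_n=a)-\varphi_\Sigma(z_a)\Bigl(1+\sum_{j=1}^{k-1}\frac{q_j(z_a)}{n^{j/2}}\Bigr)\right|
\le\frac{C}{n^{k/2}\,(1+|z_a|)^M},\qquad z_a=\frac{a-\binom n2\mu}{\sigma_n}.$$
The first polynomial is given by $q_1\varphi_\Sigma=\frac16\kappa(-\nabla)\varphi_\Sigma$, where
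$\kappa$ is the cubic form
$$\kappa(s)=\E\bigl[(s\cdot g_0(X_1))^3\bigr]
+3\,\E\bigl[(s\cdot g_0(X_1))(s\cdot g_0(X_2))(s\cdot\psi(X_1,X_2))\bigr].$$
\end{theorem}

The proof occupies Appendices 1--3.
It uses (C) only through the conclusions of Lemmas \ref{lem:nondeg} and \ref{lem:thr}.

\begin{corollary}
\label{cor:tv}
\textbf{Total Variation:}
Under (C),
$$\sum_{a\in\Z^p}\bigl|P(S_n=a)-\sigma_n^{-p}\varphi_\Sigma(z_a)\bigr|
=\frac1{\sqrt n}\int_{\R^p}|q_1|\,\varphi_\Sigma+O(1/n).$$
In particular, $\sqrt n(\rho_n-\mu)\stackrel{\mathcal L}{\longrightarrow}\mathcal N(0,4\Sigma)$.
\end{corollary}

\pf
Apply Theorem \ref{thm:main} with $k=2$ and $M=3$, and sum over $a$.
The Riemann sum of $|q_1|\varphi_\Sigma$ with mesh $1/\sigma_n$ differs from its integral by
$O(1/\sigma_n)$.
$\blacksquare$

For $d=2$, $p=1$ and uniform $F$, the last assertion is the limit theorem of
Ceyhan (2009, Theorem 3.2), over the same ranges of $r$.

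\subsection{The Null Parameters in Every Dimension}
Under the null hypothesis of complete spatial randomness, $F$ is uniform.
For $1\le k\le d$ and $0\le x_2,\dots,x_k\le x_1$, let
$$f_k(x_1,\dots,x_k)=\frac{d!}{(d-k)!}\sum_{j=0}^{d+1-k}(-1)^j\binom{d+1-k}{j}
(1-x_1-\dots-x_k-jx_1)_+^{d-k},$$
where $u_+^0$ means $\I(u>0)$, and let $f_k=0$ elsewhere.

\begin{theorem}
\label{thm:null}
\textbf{Null Parameters:}
Let $F$ be uniform.
Then $G(u)=\min(u,1)^d$, and the functions $H_j$ and $K_j$ equal
$$H(s)=\int_{x_1>1-s}f_1,\qquad K(u,s)=\int_{x_1>1-s,\ x_2<1-u}f_2 .$$
Let $\ell$ have the components, matching those of $h$,
$$\ell_\lo(x_1,x_2)=\frac1d-K(r\bar x_1,\bar x_2/r),\qquad
\ell_\la(x_1,x_2)=\frac{G(r\bar x_1)-H(\bar x_1/r)}{d}-H(\bar x_2/r)+K(r\bar x_1,\bar x_2/r).$$
Then $\mu=d(d+1)\int\ell f_2$ and
$$\Sigma=d(d+1)\int\ell(x_1,x_2)\bigl[\ell(x_1,x_2)+(d-1)\ell(x_1,x_3)\bigr]^{\!\top}f_3-\mu\mu^\top,$$
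where for $d=2$ the integral is against $f_2$ with $x_3=1-x_1-x_2$.
For $r\ge2$,
$$\mu_\lo=1-\frac{d(d+1)}{r^{2d-2}(r^2-1)}\Biggl(1+2\sum_{j=1}^d\frac{\binom dj}{\binom{d+j}{j}}(-r)^{-j}\Biggr),
\qquad \mu_\la=2-\frac{d+1}{r^d}-\mu_\lo .$$
Finally, for each $d$ and all sufficiently large $r$, we have $q_1\not\equiv0$ in cases (a) and (c).
\end{theorem}

The derivation is in Appendix 4.
The last assertion shows that the rate $n^{-1/2}$ in Corollary \ref{cor:tv} cannot be improved in general.
For $d=2$ and $r\ge2$ we get $\mu_\lo=1-(6r-2)/(r^4(r+1))$, in agreement with Ceyhan (2009).
For $d=3$ we get $\mu_\lo=1-6(10r^2-5r+1)/(5r^7(r+1))$.

\subsection{Segregation and Association}
Theorem \ref{thm:main} covers every alternative with a bounded positive density.
The alternatives of Ceyhan (2009) instead vanish on part of $T$.

Under association, $F$ is uniform on $\{\min_i\bar x_i<\delta\}$.
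In the planar parametrization of that report, $\delta=2/3-2\ve/\sqrt3$.
So the theorem applies to the AND count for all $r>1$ and $\delta>0$.
If $\delta>1/(r+1)$, it also applies to the OR count and, for $r>1$, to the pair.

\begin{remark}
\label{rem:fail}
\textbf{Sharpness of the Threshold:}
Suppose that $F$ is concentrated on $\{\min_i\bar x_i<1/(r+1)\}$.
For points $x\in R_i$ and $y\in R_j$ of this set with $i\ne j$, we have
$\bar y_i\ge y_j>r/(r+1)>r\bar x_i$.
So the OR graph is a disjoint union of cliques, one for each vertex region, and $g_\lo(Y)=F(R_i)$ a.s.\ on $\{Y\in R_i\}$.
Under association these values are equal and the OR variance vanishes.
Thus $\delta>1/(r+1)$ is the exact range in which that variance is positive.
This corrects the range stated for association in Ceyhan (2009, Section 3.2), which allows all $\ve$ when $r>1$.

If instead $d=2$ and the $F(R_i)$ are positive and not all equal, then the OR count has $\Sigma>0$ and
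is asymptotically normal.
But it is a function of two multinomial counts, so with probability tending to one it lies in a
set of $O(n\log n)$ integers.
Such a set has normal weight $o(1)$.
Hence asymptotic normality alone does not imply a local limit theorem for these graphs.
$\square$
\end{remark}

Under segregation, $F$ is uniform on $\{\min_i\bar x_i>\delta'\}$.
For given $d$ and $r$ as in (a)--(c), the conclusion of Theorem \ref{thm:main} holds for all sufficiently small $\delta'$.
Indeed, the sets $A,B$ chosen for the uniform law then lie in the support, so
Lemma \ref{lem:thr} remains true.
Also, $F$ tends to the uniform law in total variation as $\delta'\to0$, so $\Sigma$ is positive definite for small $\delta'$.
By the symmetry between the vertex regions, Lemma \ref{lem:nondeg} then holds with
$\Omega=\{x\in R_1:\bar x_1>\delta'\}$.

\section{Multiple Simplex Case}
\label{sec:multi}
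Let $T_1,\dots,T_J$ be the Delaunay cells of a set $\Y_m$ of $m$ points in general position.
Suppose that the observations are iid, that each falls in $T_i$ with probability $w_i$, and that
its barycentric coordinates, given the cell, have law $F$.
Under complete spatial randomness on the convex hull of $\Y_m$, the $w_i$ are the relative volumes
and $F$ is uniform.
There are no arcs between different cells.
Let $S\in\Z^p$ be the total edge count, and put $\omega_j=\sum_iw_i^{j+1}$.
The covariance formula for $U$-statistics gives $\E S=\binom n2\omega_1\mu$ and
$$\Xi:=\Cov[S]=\binom n2\bigl(\omega_1\E[hh^\top]-\omega_1^2\mu\mu^\top\bigr)
+n(n-1)(n-2)\bigl(\omega_2\Sigma+(\omega_2-\omega_1^2)\mu\mu^\top\bigr),$$
where $\E[hh^\top]$, $\mu$ and $\Sigma$ refer to one simplex.
With $\lambda_i=nw_i$, define
$$\Lambda_k=\sum_{i=1}^J(\lambda_i^2+\lambda_i^{k+1}),\qquad V=\Lambda_2,\qquad \beta=\Lambda_3/V^{3/2}.$$
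We have $\omega_1\le1$, $\omega_1^2\le\omega_2$, and $\E[hh^\top]-\mu\mu^\top\succeq\Sigma$.
So under (C), for $n\ge3$, the eigenvalues of $\Xi$ lie between $cV$ and $CV$.

\begin{theorem}
\label{thm:multi}
\textbf{Uniformity over Tessellations:}
Assume (C).
There is a constant $C=C(d,r,F)$ such that, for all $n\ge3$, all $J$, and all weights with $\beta\le1$,
$$\sum_{a\in\Z^p}\bigl|P(S=a)-\varphi_\Xi(a-\E S)\bigr|
+V^{p/2}\max_{a\in\Z^p}\bigl|P(S=a)-\varphi_\Xi(a-\E S)\bigr|\le C\beta .$$
\end{theorem}

The proof is in Appendix 5.
For equal weights, $\beta$ is of order $n^{-1/2}$ when $J\le n$, and of order $\sqrt J/n$ when $J\ge n$.
For arbitrary weights, $\sum\lambda_i^4\le(\sum\lambda_i^3)^{4/3}$ and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:beta}
\beta\le V^{-1/2}+V^{-1/6},\qquad V\ge n^2/J .
\end{equation}
So the error tends to zero whenever the variance tends to infinity.
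Convergence in law for triangular schemes of this kind goes back to
Jammalamadaka and Janson (1986); the new content is the local and total variation estimate.

\begin{corollary}
\label{cor:random}
\textbf{Random Reference Points:}
Assume (C) with $p=1$.
Let $\Y_m$ be random with at most $J_0$ Delaunay cells, and let the model above hold conditionally on $\Y_m$.
Standardize $S$ by its conditional mean and variance, and call the result $R$.
Then $\sup_x|P(R\le x)-\Phi(x)|\le C(J_0/n^2)^{1/6}$ for $n\ge3$, where $\Phi$ is the standard normal
distribution function.
\end{corollary}

\pf
We may assume $J_0\le n^2/64$, so that $\beta\le2(J_0/n^2)^{1/6}\le1$ by \eqref{eq:beta}.
Given $\Y_m$, apply Theorem \ref{thm:multi}.
Replacing the sum of the normal weights over a half-line by an integral costs $O(V^{-1/2})$.
Now average over $\Y_m$.
$\blacksquare$

In the plane one can take $J_0=2m$, so the tests have the correct asymptotic level whenever $m=o(n^2)$.

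\section{Discussion and Conclusions}
\label{sec:disc}
The normal approximation for the two underlying graphs is valid down to individual values of the
edge counts, jointly and in every dimension $d\ge2$.
Two geometric facts are responsible.
No nontrivial linear combination of the degree functions is constant, and each count can be
changed by one unit across a threshold without changing the other.
Since the number of arcs is the sum of the two counts, the total variation bounds also pass to the
relative arc density.

Earlier work advises using these tests only when $n$ is much larger than $m$.
Corollary \ref{cor:random} shows that the asymptotic level does not require this, provided the
exact conditional variance $\Xi$ is used.
Our constants are not explicit and are not claimed to be uniform in $r$ or $d$.
We have not studied small samples, or the power of the tests when $m$ grows.

\section*{References}
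{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barbour, A.~D., Karo\'nski, M., and Ruci\'nski, A. (1989). A central limit theorem for decomposable random variables with applications to random graphs. \emph{J. Combin. Theory Ser. B}, 47:125--145.
\item Barbour, A.~D. and Xia, A. (2019). Multivariate approximation in total variation using local dependence. \emph{Electron. J. Probab.}, 24. arXiv:1807.06715.
\item Bentkus, V. and G\"otze, F. (1999). Optimal bounds in non-Gaussian limit theorems for $U$-statistics. \emph{Ann. Probab.}, 27:454--521.
\item Bhattacharya, R.~N. and Puri, M.~L. (1983). On the order of magnitude of cumulants of von Mises functionals and related statistics. \emph{Ann. Probab.}, 11:346--354.
\item Bickel, P.~J., G\"otze, F., and van Zwet, W.~R. (1986). The Edgeworth expansion for $U$-statistics of degree two. \emph{Ann. Statist.}, 14:1463--1484.
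\item Callaert, H. and Janssen, P. (1978). The Berry--Esseen theorem for $U$-statistics. \emph{Ann. Statist.}, 6:417--421.
\item Callaert, H., Janssen, P., and Veraverbeke, N. (1980). An Edgeworth expansion for $U$-statistics. \emph{Ann. Statist.}, 8:299--312.
\item Ceyhan, E. (2009). Relative edge density of the underlying graphs based on proportional-edge proximity catch digraphs for testing bivariate spatial patterns. arXiv:0906.5481.
\item Ceyhan, E. (2010). Distribution of relative edge density of the graphs based on a random digraph family. arXiv:1002.2957.
\item Ceyhan, E. (2016). Edge density of new graph types based on a random digraph family. \emph{Stat. Methodol.}, 33:31--54.
\item Ceyhan, E., Priebe, C.~E., and Wierman, J.~C. (2006). Relative density of the random $r$-factor proximity catch digraph for testing spatial patterns of segregation and association. \emph{Comput. Statist. Data Anal.}, 50:1925--1964.
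\item Fang, X. (2014). Discretized normal approximation by Stein's method. \emph{Bernoulli}, 20:1404--1431.
\item Jammalamadaka, S.~R. and Janson, S. (1986). Limit theorems for a triangular scheme of $U$-statistics with applications to inter-point distances. \emph{Ann. Probab.}, 14:1347--1358.
\item Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.}, 11:286--295.
\item Kwan, M., Sah, A., Sauermann, L., and Sawhney, M. (2023). Anticoncentration in Ramsey graphs and a proof of the Erd\H{o}s--McKay conjecture. \emph{Forum Math. Pi}, 11. arXiv:2208.02874.
\item Manukyan, A. and Ceyhan, E. (2017). Classification using proximity catch digraphs. arXiv:1705.07600.
\item Penrose, M.~D. and Peres, Y. (2011). Local central limit theorems in stochastic geometry. \emph{Electron. J. Probab.}, 16. arXiv:1006.3523.
\item Priebe, C.~E., DeVinney, J.~G., and Marchette, D.~J. (2001). On the distribution of the domination number for random class cover catch digraphs. \emph{Statist. Probab. Lett.}, 55:239--246.
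\item Rinott, Y. and Rotar, V. (2003). On Edgeworth expansions for dependency-neighborhoods chain structures and Stein's method. \emph{Probab. Theory Related Fields}, 126:528--570.
\item Tikhomirov, A.~N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.}, 25:790--809.
\end{list}}

\section*{APPENDIX}
We write $\gamma(s)=\E\,e^{\ii s\cdot g_0(Y)}$ and $\phi_n(t)=\E\,e^{\ii t\cdot S_n}$.
We use Chernoff's bound in the following form: a binomial variable with mean $\lambda$ is at most
$\lambda/2$ with probability at most $e^{-\lambda/8}$.

\subsection*{Appendix 1: Cram\'er's Condition for the Degree Function}
We show that
\begin{equation}
\label{eq:cramer}
|\gamma(s)|\le\exp\{-c\min(1,|s|^2)\}\qquad\text{for all } s\in\R^p .
\end{equation}
Near $0$ this holds because $\Sigma$ is positive definite.
So if \eqref{eq:cramer} fails, there are $s_j$, bounded away from $0$, with $|\gamma(s_j)|\to1$.
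Let $\Omega$ be as in Lemma \ref{lem:nondeg}.

Suppose first that a subsequence tends to some $s\ne0$.
Then $|\gamma(s)|=1$, so the continuous function $s\cdot g$ maps $\Omega$ into a coset of $2\pi\Z$.
As $\Omega$ is connected, $s\cdot g$ is constant there, contrary to Lemma \ref{lem:nondeg}.

Otherwise we may assume that $|s_j|\to\infty$ and $s_j/|s_j|\to u$.
We have $\E|e^{\ii s_j\cdot g_0(Y)}-\gamma(s_j)|^2=1-|\gamma(s_j)|^2\to0$.
Since $f>0$ a.e.\ on $\Omega$, it follows that $e^{\ii s_j\cdot g_0}-\gamma(s_j)\to0$ in Lebesgue measure on $\Omega$.
Fix a direction $v\in\R^d$.
By translation invariance of Lebesgue measure,
$$\exp\bigl\{\ii s_j\cdot\bigl(g(x+v/|s_j|)-g(x)\bigr)\bigr\}\longrightarrow1$$
in measure on compact subsets of the interior of $\Omega$.
On the other hand, $g$ is absolutely continuous on segments, so the directional derivative $\partial_vg$ exists a.e.,
and the left side tends a.e.\ to $\exp\{\ii u\cdot\partial_vg(x)\}$.
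Hence $u\cdot\partial_vg\in2\pi\Z$ a.e.
Applying this to $v/l$ for $l=1,2,\dots$ gives $u\cdot\partial_vg=0$ a.e.

So $u\cdot g$ is constant on almost every interior segment parallel to $v$, and by continuity on every one.
Since $v$ is arbitrary and $\Omega$ is convex, $u\cdot g$ is constant on $\Omega$.
This again contradicts Lemma \ref{lem:nondeg}.
$\blacksquare$

\subsection*{Appendix 2: The Characteristic Function at High Frequencies}
We show that
\begin{equation}
\label{eq:high}
|\phi_n(t)|\le Ce^{-cn|t|}\qquad\text{for all } t\in[-\pi,\pi]^p .
\end{equation}
Let $t\ne0$, and let $\theta=t\cdot\mathbf e$ be a coordinate of $t$ of largest modulus.
Take $A,B,\xi,\eta$ from Lemma \ref{lem:thr}, and put
$$f_*=\min(f_A,f_B),\qquad \pi_*=\int f_*>0,\qquad
N=\max\bigl(1,\lfloor1/|\theta|\rfloor\bigr),\qquad D=\Bigl\lfloor\frac{\pi_*n}{32N}\Bigr\rfloor .$$
Since $N|\theta|\le\pi$, we have $D+1\ge cn|t|$.
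It therefore suffices to prove $|\phi_n(t)|\le2e^{-cD}$, and we may assume $D\ge1$.

\medskip\noindent\textbf{Step 1: Labels.}
Cut $\R$ into consecutive intervals $I_1,\dots,I_D$, each of $f_*$-mass $\pi_*/D$.
Independently mark each sample point $x\in A$ with probability $(f_*/f_A)(\xi(x))$, and each sample
point $y\in B$ with probability $(f_*/f_B)(\eta(y))$.
A marked $x\in A$ with $\xi(x)\in I_l$ gets the label $(A,l)$, and a marked $y\in B$ with
$\eta(y)\in I_l$ gets the label $(B,l)$.
Each of the $2D$ labels has probability $\pi_*/D\ge32N/n$.
The law of $\xi$ given $(A,l)$ equals the law of $\eta$ given $(B,l)$, and it is continuous.

Call $l$ good if each of $(A,l)$ and $(B,l)$ is carried by at least $N$ points.
Suppose that at least $D'=\lceil D/2\rceil$ indices are not good.
Then some $D'$ labels are together carried by fewer than $ND'$ points.
For a fixed set of $D'$ labels, this number of points is binomial with mean at least $32ND'$.
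By Chernoff's bound and a union bound, the probability is at most $4^De^{-4D'}\le e^{-D/2}$.
Outside this event at least $D/2$ indices are good.

\medskip\noindent\textbf{Step 2: Independent blocks.}
For each good $l$, call the first $N$ points labeled $(A,l)$ and the first $N$ points labeled $(B,l)$ free.
Denote these two $N$-tuples by $\mathbf x_l$ and $\mathbf y_l$.
Condition on all marks and labels, and on the positions of the points that are not free.
The free points remain independent.
By Lemma \ref{lem:thr}, the value of $h$ at two free points is determined by their labels, unless
these are $(A,l)$ and $(B,l)$ with the same $l$.
Consequently, for some real functions $\alpha_l,\alpha'_l$ determined by the conditioning,
$$t\cdot S_n=\text{const}+\sum_{l\text{ good}}
\bigl[\alpha_l(\mathbf x_l)+\alpha'_l(\mathbf y_l)+\theta\,W(\mathbf x_l,\mathbf y_l)\bigr].$$
Here $W(\mathbf x,\mathbf y)$ is the Mann--Whitney count of the pairs $x\in\mathbf x$, $y\in\mathbf y$ with
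$\xi(x)\le\eta(y)$.
The brackets are conditionally independent.

\medskip\noindent\textbf{Step 3: One block.}
We remove $\alpha_l$ and $\alpha'_l$ by Weyl-type symmetrization, a device used for $U$-statistics by
Bentkus and G\"otze (1999).
Drop the index $l$, and let $\mathbf x',\mathbf y'$ be independent copies of $\mathbf x,\mathbf y$.
Two applications of the Cauchy--Schwarz inequality give
$$\bigl|\E\,e^{\ii(\alpha(\mathbf x)+\alpha'(\mathbf y)+\theta W(\mathbf x,\mathbf y))}\bigr|^4\le\E\cos(\theta Q),$$
where $Q=W(\mathbf x,\mathbf y)-W(\mathbf x',\mathbf y)-W(\mathbf x,\mathbf y')+W(\mathbf x',\mathbf y')$.
Let $\xi_i,\xi'_i,\eta_j,\eta'_j$ be the values of $\xi$ and $\eta$ at these points; they are iid and continuous.
Then $Q=\sum_{i,j\le N}Q_{ij}$ with
$$Q_{ij}=\I(\xi_i\le\eta_j)-\I(\xi'_i\le\eta_j)-\I(\xi_i\le\eta'_j)+\I(\xi'_i\le\eta'_j)\in\{0,\pm1\}.$$
We have $Q_{ij}\ne0$ iff exactly one of $\eta_j,\eta'_j$ lies between $\xi_i$ and $\xi'_i$, which has probability $1/3$.

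Exchanging $\xi_i$ with $\xi'_i$ reverses the signs in row $i$, and similarly for columns.
So $Q$ has the law of $\sum\epsilon_i\epsilon'_jQ_{ij}$, with independent uniform signs $\epsilon_i,\epsilon'_j$.
Hence $\E Q^2=N^2/3$.
The inequality $\E(\sum\epsilon_ia_i)^4\le3(\sum a_i^2)^2$, applied to each family of signs with
Minkowski's inequality in between, gives
$$\E Q^4\le9\,\E\Bigl(\sum Q_{ij}^2\Bigr)^2\le9N^2\,\E\sum Q_{ij}^2=3N^4 .$$
If $|\theta|\le1$, then $1/2\le N|\theta|\le1$, and
$$\E\cos(\theta Q)\le1-\frac{(N\theta)^2}{6}+\frac{(N\theta)^4}{8}\le1-\frac{(N\theta)^2}{24}\le\frac{95}{96}.$$
If $1<|\theta|\le\pi$, then $N=1$ and $\E\cos(\theta Q)=1-(1-\cos\theta)/3\le95/96$.
Altogether, $|\phi_n(t)|\le e^{-D/2}+(95/96)^{D/8}$.
$\blacksquare$

\subsection*{Appendix 3: Proof of Theorem \ref{thm:main}}
Let $\Delta_N=\sum_{i\le N}\sum_{i<j\le n}\psi(X_i,X_j)$.
Hoeffding's decomposition reads
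$$S_n-\E S_n=(n-1)\sum_{i\le n}g_0(X_i)+\Delta_n .$$
For every positive integer $L$,
\begin{equation}
\label{eq:mom}
\E|\Delta_N|^L\le C(Nn)^{L/2}.
\end{equation}
Indeed, given $X_i$, the $i$th inner sum has independent, bounded, centered terms, so its $L$th absolute moment is $O(n^{L/2})$.
In decreasing order of $i$, the inner sums are martingale differences.
Now \eqref{eq:mom} follows from the inequalities of Burkholder and Minkowski for $L\ge2$, and hence for $L=1$.

\medskip\noindent\textbf{Step 1: Low frequencies.}
We claim that there are real polynomials $P_0=1,\ P_1=\kappa/6,\ P_2,\dots$ such that, for every $L\ge1$,
\begin{equation}
\label{eq:low}
\E\,e^{\ii s\cdot Z_n}=e^{-s^\top\Sigma s/2}\sum_{j<L}n^{-j/2}P_j(\ii s)+O(n^{-L/4})
\qquad\text{for } |s|\le n^{1/12}.
\end{equation}
The counting of orders behind this is classical; compare Bhattacharya and Puri (1983).

Replace the factor $\exp(\ii s\cdot\Delta_n/\sigma_n)$ by its Taylor terms of degrees $l<L$.
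By \eqref{eq:mom}, the error is $O(|s|^Ln^{-L/2})=O(n^{-L/4})$.
Multiply out the power of degree $l$, and group the monomials by the set of indices they involve.
The resulting term is $e^{-s^\top\Sigma s/2}\,\Psi_l(n^{-1/2},s)$, where
$$\Psi_l(\zeta,s)=\frac1{l!}\Bigl(\frac{\zeta^3}{1-\zeta^2}\Bigr)^l\sum_{\mathcal H}\binom{\zeta^{-2}}{v}
\exp\Bigl\{(\zeta^{-2}-v)\log\gamma(\zeta s)+\tfrac12s^\top\Sigma s\Bigr\}\,A_{\mathcal H}(\zeta,s),$$
$$A_{\mathcal H}(\zeta,s)=\E\Bigl[\prod_{j\le v}e^{\ii\zeta s\cdot g_0(X_j)}
\prod_{\{j,j'\}\in\mathcal H}\ii s\cdot\psi(X_j,X_{j'})\Bigr].$$
Here $\mathcal H$ runs over the ordered $l$-tuples of pairs whose union is $\{1,\dots,v\}$ for some $v\le2l$.
For $l=0$ there is only the empty tuple, with $v=0$ and $A_{\mathcal H}=1$.

Now let $\zeta$ be complex with $0<|\zeta|\le\varrho:=c(1+|s|)^{-3}$, where $c$ is small.
Since $g_0$ is bounded, $\log\gamma(\zeta s)$ is holomorphic in $\zeta$ and equals
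$-\zeta^2s^\top\Sigma s/2+O(|\zeta s|^3)$.
So the exponential factor in $\Psi_l$ is bounded.
Suppose that $v_1$ indices occur exactly once in $\mathcal H$.
Because $\E\,\psi(x,Y)=0$, we may replace $e^{\ii\zeta s\cdot g_0(X_j)}$ by $e^{\ii\zeta s\cdot g_0(X_j)}-1$ for each such index.
Thus $|A_{\mathcal H}|\le C|s|^l|\zeta s|^{v_1}$.
Counting occurrences gives $2v-v_1\le2l$, so $3l-2v+v_1\ge l$; also $v_1\le2l$.
Therefore
$$|\Psi_l(\zeta,s)|\le C|\zeta|^l(1+|s|)^{3l}\le C .$$
Hence $\Psi_l$ extends holomorphically to $\zeta=0$, where it vanishes to order at least $l$.
By its formula, its Taylor coefficients are real polynomials in $\ii s$.

Let $P_j(\ii s)$ be the coefficient of $\zeta^j$ in $\sum_{l\le j}\Psi_l$.
Then $P_0=1$, and $\Psi_0$ and $\Psi_1$ contribute the two terms of $P_1=\kappa/6$.
For $|s|\le n^{1/12}$ we have $n^{-1/2}/\varrho=O(n^{-1/4})$.
So Cauchy's estimate for the Taylor remainder gives \eqref{eq:low} for large $n$.
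The constant absorbs the remaining $n$.

\medskip\noindent\textbf{Step 2: The other frequencies.}
We claim that, for every $M$,
\begin{equation}
\label{eq:rest}
|\phi_n(t)|\le Cn^{-M}\qquad\text{for } t\in[-\pi,\pi]^p \text{ with } \sigma_n|t|\ge n^{1/12}.
\end{equation}
For $|t|\ge n^{-3/4}$ this follows from \eqref{eq:high}.
For $n^{-17/12}\le|t|\le n^{-3/4}$ we split $\Delta_n$ as in Callaert et al.\ (1980) and Bickel et al.\ (1986).
Put
$$\tau=\min(1,n^2|t|^2)\ge n^{-5/6},\qquad N=\lceil n^{1/12}/\tau\rceil\le n .$$
Then $|t|^2Nn\le2n^{13/12}\max(|t|^2,n^{-2})\le2n^{-5/12}$.
By \eqref{eq:mom}, replacing the factor $e^{\ii t\cdot\Delta_N}$ by its Taylor terms of degree less than $L$
costs $O(n^{-5L/24})$.
These terms consist of $O(n^{2L})$ bounded monomials, each involving at most $2L$ observations.
The difference $\Delta_n-\Delta_N$ does not depend on $X_1,\dots,X_N$.
So for each monomial at least $N-2L$ observations appear only in the linear part.
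By \eqref{eq:cramer}, integrating them out gives a factor of modulus at most
$e^{-c\tau(N-2L)}\le Ce^{-cn^{1/12}}$.
Since $L$ is arbitrary, \eqref{eq:rest} follows.

\medskip\noindent\textbf{Step 3: Inversion.}
We have
$$\sigma_n^p\,P(S_n=a)=(2\pi)^{-p}\int_{\sigma_n[-\pi,\pi]^p}e^{-\ii s\cdot z_a}\,\E\,e^{\ii s\cdot Z_n}\,ds .$$
Define $q_j$ by $q_j\varphi_\Sigma=P_j(-\nabla)\varphi_\Sigma$.
By \eqref{eq:low}, \eqref{eq:rest} and $p\le2$, uniformly in $a$,
$$\sigma_n^p\,P(S_n=a)=\varphi_\Sigma(z_a)\sum_{j<L}n^{-j/2}q_j(z_a)+O(n^{1/6-L/4}).$$
Take $L=2k+2M+1$.
If $|z_a|\le\sqrt n$, the error and the terms with $j\ge k$ are all $O(n^{-k/2}(1+|z_a|)^{-M})$.
If $|z_a|>\sqrt n$, then $P(S_n=a)=0$, because $|Z_n|\le\sqrt2\binom n2/\sigma_n\le\sqrt n$.
In that case the Gaussian terms are $O((1+|z_a|)^{-k-M})$, which is again small enough.
$\blacksquare$

\subsection*{Appendix 4: Derivation of the Null Parameters in Theorem \ref{thm:null}}
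For $k\le d$, the density of $(Y_1,\dots,Y_k)$ is $\frac{d!}{(d-k)!}u^{d-k}$, where $u=1-x_1-\dots-x_k>0$.
Given these coordinates, $j$ specified remaining ones all exceed $x_1$ with probability $(1-jx_1/u)_+^{d-k}$.
By inclusion and exclusion, $f_k$ is the density of $(Y_1,\dots,Y_k)$ on the event $Y\in R_1$.
This gives $H$ and $K$, and $G$ is a ratio of volumes of similar simplices.
By \eqref{eq:deg}, $g(x)=\sum_{j\ge2}\ell(x_1,x_j)$ on $R_1$.
The integrals for $\mu$ and $\Sigma$ follow by symmetry.

Let $r\ge2$, and let $Y'$ be an independent copy of $Y$.
The inequality $\bar Y'_i>r\bar Y_i$ forces $Y\in R_i$.
So the arc from $Y$ to $Y'$ is missing with probability
$(d+1)P(\bar Y'_1>r\bar Y_1)=(d+1)/(2r^d)$.
This gives $\mu_\la+\mu_\lo$.
In the same way,
$$1-\mu_\lo=d(d+1)\,P(\bar Y'_1>r\bar Y_1,\ \bar Y_2>r\bar Y'_2).$$
Write $a=Y_2$, $u=1-Y_1-Y_2$, $a'=Y'_1$ and $u'=1-Y'_1-Y'_2$.
The pairs $(a,u)$ and $(a',u')$ have densities $d(d-1)u^{d-2}$ and $d(d-1)u'^{\,d-2}$.
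The event is $\{ru<1-ra-a',\ ru'<1-a-ra'\}$.
Integrating out $u$ and $u'$, its probability is
$$\frac{d^2}{r^{2d-2}}\int_0^\infty\!\!\int_0^\infty(1-ra-a')_+^{d-1}(1-a-ra')_+^{d-1}\,da\,da'
=\frac{P(1/r\le B_1/B_2\le r)}{r^{2d-2}(r^2-1)} .$$
Here we substituted $B_1=ra+a'$ and $B_2=a+ra'$, and on the right $B_1,B_2$ are iid Beta$(1,d)$.
The last probability is $2\,\E(1-B_2/r)^d-1$, and $\E B_2^j=1/\binom{d+j}{j}$.
This gives $\mu_\lo$.

Finally, consider the AND component as $r\to\infty$.
We have $0\le1-\mu_\la\le(d+1)r^{-d}$, so $g_0\le(d+1)r^{-d}$ and $\E|g_0(Y)|=O(r^{-d})$.
On $\{\bar x_1<1/(2r)\}$, which has probability $(2r)^{-d}$, we have $g_\la\le1/4$, and so $g_0\le-1/2$ for large $r$.
Thus $\kappa(1)\le-(2r)^{-d}/8+O(r^{-2d})<0$.
In case (c) this number is $\kappa(1,0)$.
Hence $q_1\not\equiv0$.
$\blacksquare$

\subsection*{Appendix 5: Proof of Theorem \ref{thm:multi}}
\noindent\textbf{Step 1: A bound for one cell.}
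For every $M\ge1$, all $n\ge2$ and all $t\in[-\pi,\pi]^p$,
\begin{equation}
\label{eq:cell}
|\phi_n(t)|\le\min\bigl\{1-c\min(1,\tau),\ C(1+\tau)^{-M-1}\bigr\},\qquad\tau=n^3|t|^2 .
\end{equation}
The second bound follows from \eqref{eq:low} and \eqref{eq:rest}, since $\tau\le Cn^3$.
It implies the first for $\tau\ge\tau_1$, with $\tau_1$ a large constant.
The variable $t\cdot(S_n-\E S_n)$ has variance between $c\tau$ and $C\tau$, and by \eqref{eq:mom} its
third absolute moment is $O(\tau^{3/2})$.
So Taylor's formula gives the first bound for $\tau\le\tau_0$, with $\tau_0$ a small constant.
For $\tau_0\le\tau\le\tau_1$ and large $n$, it follows from \eqref{eq:low} with $L=1$.

For the finitely many remaining $n$, by compactness it suffices that $|\phi_n(t)|<1$ for $t\ne0$.
In Lemma \ref{lem:thr}, let $X_1\in A$ and $X_2,\dots,X_n\in B$.
With positive probability $\xi(X_1)\le\eta(X_j)$ for no $j\ge2$, and with positive probability for exactly one.
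So for each basis vector $\mathbf e$, the count $S_n$ has two atoms differing by $\mathbf e$.
Hence $|\phi_n(t)|=1$ forces $t\in2\pi\Z^p$, and \eqref{eq:cell} is proved.

\medskip\noindent\textbf{Step 2: A bound for all cells.}
We claim that, for every $M\ge 1$,
\begin{equation}
\label{eq:all}
|\E\,e^{\ii t\cdot S}|\le(1+cV|t|^2)^{-M}\qquad\text{for } t\in[-\pi,\pi]^p .
\end{equation}
Fix $t$.
Let $\chi(n)$ be the right side of \eqref{eq:cell} for $n\ge2$, and let $\chi(0)=\chi(1)=1$.
Taking $c<1$, the function $\chi$ is nonnegative and nonincreasing.
Given the numbers $n_i$ of points in the cells, the edge counts of the cells are independent.
Multinomial counts are negatively associated (Joag-Dev and Proschan (1983)), which gives the second inequality in
$$|\E\,e^{\ii t\cdot S}|\le\E\prod_i\chi(n_i)\le\prod_i\E\,\chi(n_i).$$

Put $\tau^{(i)}=(\lambda_i^2+\lambda_i^3)|t|^2$.
We check that $\E\,\chi(n_i)$ satisfies both bounds of \eqref{eq:cell} with $\tau=\tau^{(i)}$ and new constants.
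\begin{itemize}
\item If $\lambda_i>4$, then $n_i\ge\lambda_i/2>2$, and hence $n_i^3|t|^2\ge\tau^{(i)}/16$, except with probability at most $e^{-\lambda_i/8}$.
That probability is at most $e^{-1/2}$, and also at most $C(1+\tau^{(i)})^{-M-1}$.
Both bounds follow.
\item If $\lambda_i\le4$, then $\tau^{(i)}$ is bounded and the second bound is trivial.
Splitting the sample into two groups of size at least $n/3$ gives $P(n_i\ge2)\ge(1-e^{-\lambda_i/3})^2\ge c\lambda_i^2$.
Since $1-\chi(2)\ge c|t|^2$, the first bound follows.
\end{itemize}
Use the second bound for $\tau^{(i)}\ge C$, and the first with Bernoulli's inequality for $\tau^{(i)}\le C$.
This gives $\E\,\chi(n_i)\le(1+c\tau^{(i)})^{-M}$.
Since $\prod_i(1+c\tau^{(i)})\ge1+cV|t|^2$, we obtain \eqref{eq:all}.

\medskip\noindent\textbf{Step 3: Expansion near the origin.}
Let $W=t\cdot(S-\E S)$.
We claim that there is a real cubic form $\vartheta$ with
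\begin{equation}
\label{eq:ode}
|\vartheta(t)|\le C\Lambda_3|t|^3,\qquad
\E\,e^{\ii W}=\exp\bigl\{-\tfrac12t^\top\Xi t+\tfrac{\ii}{3}\vartheta(t)\bigr\}+O(\Lambda_4|t|^4).
\end{equation}
We use the differential equation method of Tikhomirov (1980), with nested dependency neighborhoods as in
Barbour et al.\ (1989) and Rinott and Rotar (2003).

Write $W=\sum_\alpha U_\alpha$, where $U_\alpha$ is the centered contribution of the pair of indices $\alpha$.
A chain is a sequence of pairs $\alpha_1,\dots,\alpha_k$, with repetitions allowed, in which every pair
after the first meets an earlier one.
For a chain, write $U_j=U_{\alpha_j}$, and let $D_k$ be the sum of the $U_\alpha$ over all $\alpha$
meeting $\alpha_1\cup\dots\cup\alpha_k$.
Then $W-D_k$ is independent of $(U_1,\dots,U_k)$.
Let $\mathcal E=e^{\ii uW}$ for $0\le u\le1$, and write $A^\circ=A-\E A$.
For any function $A$ of $U_1,\dots,U_k$, this independence gives
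$$\E[A\mathcal E]=\E A\;\E\mathcal E+\E\bigl[A^\circ\mathcal E\,(1-e^{-\ii uD_k})\bigr].$$
Taylor's formula, for $k=1,2,3$ in turn, yields
\begin{align*}
\E[U_1\mathcal E]&=\ii u\,\E[U_1D_1\mathcal E]+\tfrac12u^2\,\E[U_1D_1^2\mathcal E]+O(\E|U_1D_1^3|),\\
\E[U_1U_2\mathcal E]&=\E[U_1U_2]\,\E\mathcal E+\ii u\,\E[(U_1U_2)^\circ D_2\mathcal E]+O(\E|(U_1U_2)^\circ D_2^2|),\\
\E[A\mathcal E]&=\E A\;\E\mathcal E+O(\E|A^\circ D_3|)\qquad\text{for } A=U_1U_2U_3\text{ or }(U_1U_2)^\circ U_3 .
\end{align*}
Expand the $D_k$, substitute each line into the previous ones, and sum over $\alpha_1$.
The result is
\begin{equation}
\label{eq:de}
\frac{d}{du}\E\mathcal E=\ii\,\E[W\mathcal E]=\bigl(-u\,t^\top\Xi t+\ii u^2\vartheta(t)\bigr)\E\mathcal E+O(\mathcal R_4),
\end{equation}
where
$$\vartheta(t)=\tfrac12\sum_{\alpha_1}\E[U_1D_1^2]-\sum_{\text{chains }(\alpha_1,\alpha_2)}\E[(U_1U_2)^\circ D_2]=O(\mathcal R_3).$$
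Here $\mathcal R_k$ is the sum of $\prod_{\mathcal B}\E\prod_{j\in\mathcal B}|U_j|$ over all chains of length $k$ and all
partitions of $\{1,\dots,k\}$ into blocks $\mathcal B$.

To bound $\mathcal R_k$, let $\I_\alpha$ indicate that the two points of $\alpha$ share a cell.
Then $|U_\alpha|\le C|t|(\I_\alpha+\E\I_\alpha)$.
So it suffices to bound products $\prod_{\mathcal B}\E\prod_{j\in\mathcal B}\I_{\alpha_j}$.
Regard the pairs in a block as the edges of a graph.
Each connected component with $v'$ vertices contributes the factor $\omega_{v'-1}$.
If the whole chain involves $v$ indices, then the numbers $v'-1$, over all blocks and components,
add up to at least $v-1$, because the chain is connected.
The $\omega_j$ are the moments of a $[0,1]$-valued random variable, so they are nonincreasing and
$\omega_j\omega_{j'}\le\omega_{j+j'}$.
Hence each product is at most $\omega_{v-1}$.
There are $O(n^v)$ chains with $v$ indices, and $2\le v\le k+1$.
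Thus
$$\mathcal R_k\le C|t|^k\sum_{v=2}^{k+1}\sum_i\lambda_i^v\le C\Lambda_k|t|^k .$$
The coefficient of $\E\mathcal E$ in \eqref{eq:de} has nonpositive real part.
So integrating \eqref{eq:de} over $0\le u\le1$ gives \eqref{eq:ode}.

\medskip\noindent\textbf{Step 4: Inversion.}
Since $V\le2\Lambda_3$, we have $V^{-1/2}\le2\beta$.
So $\beta\le1$ implies $V\ge1/4$ and $\Lambda_3\ge1/8$.
Therefore $\Lambda_4\le\Lambda_3+\Lambda_3^{5/4}\le C\Lambda_3^{4/3}$, that is, $\Lambda_4/V^2\le C\beta^{4/3}$.
With $t=s/\sqrt V$, and using $\Xi\succeq cV\,\mathrm{Id}$, \eqref{eq:ode} becomes
$$\E\,e^{\ii s\cdot(S-\E S)/\sqrt V}
=e^{-s^\top\Xi s/(2V)}\Bigl(1+\frac{\ii\,\vartheta(s)}{3V^{3/2}}\Bigr)+O\bigl(\beta^{4/3}(1+|s|)^4\bigr).$$
The cubic form $\vartheta/V^{3/2}$ has coefficients $O(\beta)$.

In the inversion integral over $\sqrt V[-\pi,\pi]^p$, use this expansion on the ball $|s|\le\beta^{-1/72}$, which lies in that cube.
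Its error integrates to $O(\beta^{4/3-6/72})=O(\beta^{5/4})$.
Outside the ball, the Gaussian terms and the bound \eqref{eq:all} with $M=46$ also integrate to $O(\beta^{5/4})$.
Hence, with $z=(a-\E S)/\sqrt V$,
$$V^{p/2}\bigl|P(S=a)-\varphi_\Xi(a-\E S)\bigr|\le C\beta e^{-c|z|^2}+C\beta^{5/4}.$$
This proves the bound on the maximum.

There are $O(V^{p/2}\beta^{-1/4})$ lattice points with $|z|\le\beta^{-1/8}$, so they contribute $O(\beta)$ to the sum in the theorem.
The weights $\varphi_\Xi(a-\E S)$ add up to $1+O(V^{-1/2})=1+O(\beta)$, and those with $|z|>\beta^{-1/8}$ add up to $O(\beta)$.
By subtraction, the probabilities $P(S=a)$ with $|z|>\beta^{-1/8}$ also add up to $O(\beta)$.
This proves the bound on the sum.
$\blacksquare$

\end{document}
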